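# Parity and pure equilibria in conformist–rebel games on random regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-strategy game of conformists and rebels, without stubborn agents, on a random $d$-regular network. Types are assigned independently, and $d$ stays fixed as the number of players grows. Suppose that each type has share at least $\eta>0$ and that $d$ is large in terms of $\eta$. If $d$ is even, we prove that with high probability the game has exponentially many pure strategy Nash equilibria (PNE). If $d$ is odd, the same holds when the shares differ by at least a large multiple of $d^{-1/2}$. For every odd $d\ge3$, however, there is with high probability no PNE when the shares differ by at most a small multiple of $d^{-1/2}$. Thus, for equal shares and large fixed degree, the parity of the degree decides whether a PNE exists.

## 1. Introduction

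Network games in which all players coordinate, or all players anti-coordinate, are potential games (Monderer and Shapley, 1996) and so have a pure strategy Nash equilibrium (PNE). This guarantee disappears when the two motives coexist. The basic model is the fashion game (Jackson, 2008), in which conformists follow the local majority and rebels follow the local minority. One edge between the two types is already matching pennies, and deciding whether a PNE exists is NP-hard (Cao and Yang, 2014).

The known general sufficient conditions exclude conformist–rebel edges or require one type to be well supported within its own group (Zhang et al., 2018; Arditti et al., 2021; Cao et al., 2026). On sparse random networks these conditions fail, and the available results are negative. Cao et al. (2026) show that a PNE is then absent with high probability, and Pei et al. (2026) extend this to $m$ strategies. Both proofs find a small frustrated configuration, which needs stubborn agents and nodes of degree congruent to $1$ modulo $m$. This leaves open whether the conflict between conformists and rebels is itself enough to destroy equilibrium.

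In this paper, we answer that question for two strategies on random regular networks of large fixed degree $d$, with no stubborn agents. Let the shares $\pi_C,\pi_R$ of the two types be at least $\eta>0$, and let $d\ge d_0(\eta)$. With high probability:

- for even $d$, there are exponentially many PNE;
- for odd $d$, there are exponentially many PNE if $|\pi_C-\pi_R|\ge K'(\eta)/\sqrt d$;
- for odd $d$, there is no PNE if $|\pi_C-\pi_R|\le b/\sqrt d$, where $b>0$ is an absolute constant.

The last statement holds for every odd $d\ge3$. Equilibrium therefore survives on networks of bounded degree, even when half of all edges join a conformist to a rebel. Where we prove that it fails, the reason is a global counting argument.

The closest mathematical work concerns populations of one type, in which all nodes seek friendly, or all seek unfriendly, neighborhoods. Linial and Louis (2017) find internal partitions of random regular graphs of even degree, and Behrens et al. (2022) predict thresholds by the cavity method. Building on Gamarnik and Li (2018), Dandi et al. (2023) use second moments to satisfy all but a small fraction of the nodes, and Minzer et al. (2023) satisfy all nodes of $G(n,1/2)$. Both of these arguments rely on numerical verification. Our constraints have both signs, and every node of a bounded-degree network must be satisfied. The Gaussian inequality that we need is proved by hand for all shares.

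Several of our tools come from random constraint satisfaction. We weight solutions so as to prescribe their marginals, as in Achlioptas and Peres (2004) and Coja-Oghlan and Panagiotou (2016). We isolate atypical nodes by a bootstrap process, in the spirit of Ding et al. (2022). We also use the star–edge entropy count (see Backhausz and Szegedy, 2018) and small subgraph conditioning (Robinson and Wormald, 1994).

Section 2 describes the model. Sections 3 and 4 prove non-existence and existence, and Section 5 discusses the results. Two analytic lemmas are proved in the appendices.

## 2. Model

The random conformist–rebel game (CR game) has the following ingredients.

- The network is a uniformly random $d$-regular graph on $n$ nodes, with $dn$ even.
- Independently of the network and of the other players, player $v$ is a conformist ($\varepsilon_v=1$) with probability $\pi_C$ and a rebel ($\varepsilon_v=-1$) with probability $\pi_R=1-\pi_C$. We write $\pi_\varepsilon$ for the probability of type $\varepsilon$ and put $\delta=\pi_C-\pi_R$.
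- Player $v$ chooses $x_v\in\{-1,1\}$. A conformist earns one unit for each neighbor with the same strategy, and a rebel earns one unit for each neighbor with the other strategy.

**Definition 1.** The *margin* of $v$ is $\varepsilon_v\sum_{u\sim v}x_vx_u$. A profile $x$ is a PNE if every margin is nonnegative.

We work in the configuration model, in which $d$ half-edges at each node are matched uniformly at random. Neighbors are counted through half-edges. The resulting graph is simple with probability bounded away from zero, and it is then uniform. Statements that hold with high probability (whp) therefore transfer to our model.

We always let $n\to\infty$ with $d$ and $\delta$ fixed, and only afterwards take $d$ large. Constants in estimates in $d$ depend at most on $\eta$, while constants in estimates in $n$ may also depend on $d$. A quantity is *negligible* if it is $O(d^{-j})$ for every $j$. We write $H$ for entropy, $D(\cdot\|\cdot)$ for relative entropy, and
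$$\ell(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big]=\tfrac12t^2+O(t^4).$$

We use two standard results. The first is Azuma's inequality for matchings (see Wormald, 1999, Theorem 2.19 and its proof).

**Result 1.** *Let $X$ be a function of independent uniform perfect matchings, each within one set or between two sets, on at most $m$ points in all. If exchanging the partners of two pairs changes $X$ by at most $L$, then $\mathbb P(|X-\mathbb EX|\ge t)\le2\exp(-\Omega(t^2/(mL^2)))$, with an absolute implied constant.*

**Result 2** (Janson, 1995, Theorem 1). *Let $Z_n\ge0$ have positive mean. Suppose that the counts $X_{1,n},X_{2,n},\dots$ converge jointly to independent Poisson variables with means $\lambda_j$. Suppose that under the law biased by $Z_n/\mathbb EZ_n$ they converge jointly to independent Poisson variables with means $\lambda_j(1+\Delta_j)$, where $\Delta_j>-1$. If*
$$\limsup_n\frac{\mathbb EZ_n^2}{(\mathbb EZ_n)^2}\le\exp\Big(\sum_j\lambda_j\Delta_j^2\Big)<\infty,$$
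*then $Z_n/\mathbb EZ_n$ converges in distribution to an almost surely positive variable.*

## 3. Equilibrium analysis: Non-existence

When $d$ is odd, no player is ever indifferent, so each profile is a PNE for exactly one assignment of types. We show that almost all of these assignments are slightly homophilous, whereas random types are not.

**Theorem 1.** *There is an absolute constant $b>0$ such that, if $d\ge3$ is odd and $|\delta|\le b/\sqrt d$, then whp the random CR game has no PNE.*

*Proof.* All constants in this proof are absolute. Fix a profile $x$ whose strategy shares $p_+,p_-$ lie in $[1/4,3/4]$. Put $h_v=\sum_{u\sim v}x_u$. The only types for which $x$ is a PNE are $\varepsilon^x_v=\operatorname{sign}(x_vh_v)$. Let $Y(\varepsilon)$ be the average of $\varepsilon_u\varepsilon_v$ over the edges.

Let $wdn$ be the number of edges between the two strategy classes. Let $E_\pm$ and $M_\pm$ be the averages of $\varepsilon_v^x$ and $|h_v|/d$ over these classes. Then $\mathbb Ew=p_+p_-+o(1)$ and $\mathbb EM_\pm=M+o(1)$. Here $dM$ is the mean absolute value of a sum of $d$ independent signs with mean $p_+-p_-$, so $M\ge b_1/\sqrt d$ for some $b_1>0$. By Result 1, for any fixed $\beta>0$,
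$$|w-p_+p_-|\le\beta/d,\qquad |M_\pm-M|\le\beta/d \tag{1}$$
except with probability $\exp(-\Omega(\beta^2n/d))$.

Condition on the set of half-edges that cross between the classes. This determines $\varepsilon^x$ and leaves three independent uniform matchings. Node $v$ has $(d+x_vh_v)/2$ non-crossing half-edges, and $\varepsilon_v^xx_vh_v=|h_v|$. Up to $o(1)$, the conditional mean of $Y(\varepsilon^x)$ is therefore
$$\sum_\pm\frac{p_\pm^2(E_\pm+M_\pm)^2}{4(p_\pm-w)}+\frac{p_+p_-(E_+-M_+)(E_--M_-)}{2w}.$$
Under (1), this equals $\frac14(E_++E_-)^2+M^2+O(\beta/d)$. Take $\beta$ small and apply Result 1 again. We obtain $Y(\varepsilon^x)\ge b_1^2/(2d)$ except with probability $\exp(-\Omega(n/d))$.

The profiles with $p_+\notin[1/4,3/4]$ form a fraction at most $2e^{-n/8}$ of all profiles. Hence, for some $b_2>0$, the expected number of profiles with $Y(\varepsilon^x)<b_1^2/(2d)$ is at most $2^ne^{-b_2n/d}$.

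The true types are independent of the network. Whp they satisfy $Y(\varepsilon)=\delta^2+o(1)$ and form a vector whose probability is at most $2^{-n}e^{n\ell(\delta)+o(n)}$. Note that $\ell(\delta)\le\delta^2$. If $b^2<\min\{b_1^2/2,b_2\}$, a union bound shows that a PNE exists with probability at most $o(1)+e^{(b^2-b_2)n/d+o(n)}=o(1)$. ∎

For $d\ge5$, no local configuration explains Theorem 1. Whp every ball of fixed radius contains at most one cycle. Start from that cycle, or from the center if there is none, and move outward, giving the children of each node $v$ the strategy $\varepsilon_vx_v$. Every interior node then has margin at least $d-4$. We call this the *outward rule*.

## 4. Equilibrium analysis: Existence

In this section $\min\{\pi_C,\pi_R\}\ge\eta$ and $d$ is large. Let $\tau_d$ be the probability that $d$ independent fair signs sum to zero. Thus $\tau_d=0$ for odd $d$, and $\tau_d\sim\sqrt{2/(\pi d)}$ for even $d$.

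A half-edge has *class* $a=(\varepsilon,\tilde\varepsilon)$ if it leads from a node of type $\varepsilon$ to a node of type $\tilde\varepsilon$. The reverse class is $\bar a$. Put
$$c=\sqrt{2/\pi},\qquad \Theta_a=c(\varepsilon+\tilde\varepsilon-\delta),\qquad\theta_a=\Theta_a/\sqrt d.$$
We look for equilibria in which $x_ux_v$ has mean $\theta_a$ along edges of class $a$.

### 4.1 Atypical players

First reveal the types of all nodes and the classes of all half-edges. Three independent uniform matchings remain. Let $\delta_v$ be the average type of the neighbors of $v$, and call $v$ *typical* if $|\delta_v-\delta|\le d^{-0.4}$.

**Definition 2.** Declare the atypical nodes *bad*. Repeatedly reveal all edges at bad nodes, and declare bad every node with at least two revealed half-edges. When this process stops, the components of the revealed graph are called *units*, and the unrevealed half-edges are called *free*.

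A unit is either a single typical node or a connected set of bad nodes together with pendant typical nodes, which we call its *leaves*. Given the revealed data, the free half-edges are matched uniformly subject to their classes.

**Lemma 1.** *Whp the following hold.*

*(i) Every unit has $O(\log n)$ nodes and at most one cycle.*

*(ii) The sum of $|U|^2/n$ over the units $U$ with more than one node is negligible.*

*(iii) Among the nodes with any given type and value of $\delta_v$, at least half are single units if that value is typical, and at least half are the only bad node of a tree unit otherwise.*

*Proof.* By Hoeffding's inequality, whp the fraction of atypical nodes is at most $\iota=3\exp(-d^{0.2}/2)$. We count connected subgraphs with $s\le\log^2n$ nodes and $s-1+j$ edges, where $j\le s+1$, by choosing the nodes, a spanning tree and $j$ further edges. Their expected number is at most
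$$n\,O(d)^s\,O(ds^2/n)^j. \tag{2}$$
Requiring at least $s/3$ atypical nodes multiplies this bound by $2^s\iota^{s/3}$.

Add the bad nodes one at a time. At any time, a component of bad nodes with $s$ members, of which $s'$ are atypical, spans at least $2(s-s')$ edges. By (2) with $j=1+\lceil s/3\rceil$, whp $s'\ge s/3$ whenever $s\le\log^2n$. The case $j=0$ then excludes all sizes between $\log n$ and $\log^2n$. One step increases the largest size from $s$ to at most $ds+1$, so no component ever reaches size $\log n$. The case $j=2$ now gives (i), and the case $j=1$ shows that units with a cycle contribute $o(n)$ to the remaining counts.

A tree component has $s'\ge(s+1)/2$, and its unit has at most $(d+1)s$ nodes. Summing the bound for $j=0$ gives (ii) in expectation. The same count, rooted at a given node, shows that this node is an exception to (iii) with negligible probability. The counts of trees of each fixed size are concentrated by Result 1, and Markov's inequality controls the larger trees. This proves (ii) and (iii). ∎

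### 4.2 A weighted count of equilibria

We give each free half-edge $h$ at $v$ a sign $y_h$. It is a guess for $x_vx_u$, where $u$ is the still unknown neighbor along $h$, whose type $\tilde\varepsilon_h$ is known. For a node $v$ that is a single unit, put
$$S=\frac{\varepsilon_v}{\sqrt d}\sum_hy_h,\qquad T=\frac1{\sqrt d}\sum_h(\tilde\varepsilon_h-\delta_v)y_h.$$

**Lemma 2.** *There is a law $f_v(y)\propto\mathbf 1\{S\ge0\}e^{\lambda_1S+\lambda_2T}$, with $(\lambda_1,\lambda_2)=(0,c)+o_d(1)$, under which each $y_h$ of class $a$ has mean exactly $\theta_a$. Distinct signs have covariance $(-c^2+o_d(1))/d$, and*
$$H(f_v)=(d-1)\log2+\log(1+\tau_d)-\tfrac12c^2(1-\delta_v^2)+O\big(d^{-1}+(\delta_v-\delta)^2\big).$$

*Proof.* By symmetry within classes, the required means are equivalent to
$$\mathbb E(S,T)=m:=c\,\big(1+\varepsilon_v(\delta_v-\delta),\ 1-\delta_v^2\big).$$
Let $\Lambda$ be the logarithmic moment generating function of $(S,T)$ under the uniform law on $\{S\ge0\}$. As $d\to\infty$, it approaches, with its derivatives, that of $(|V_1|,\sqrt{1-\delta^2}\,V_2)$ for independent standard normals $V_1,V_2$. At $(0,c)$ this limit has gradient $(c,c(1-\delta^2))$ and Hessian $\operatorname{diag}(1-c^2,1-\delta^2)$. The inverse function theorem gives $\lambda$. Independent signs would give the Hessian $\operatorname{diag}(1,1-\delta^2)$, and comparing the two gives the covariances.

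For the entropy we need a finer estimate. Tilting fair signs by $e^{tT}$ gives independent signs with means $b_h=\tanh(t(\tilde\varepsilon_h-\delta_v)/\sqrt d)$. For bounded complex $t$ we have $\sum b_h=O(d^{-1/2})$ and $\sum|b_h|^2=O(1)$. Thus $\prod(1+\zeta b_h)$ is bounded on $|\zeta|=2$, and the elementary symmetric polynomials satisfy $e_k(b)=O(2^{-k})$.

A symmetric function $\psi(y)$ of bounded $L^2$ norm has Fourier coefficients $\hat\psi_k=O(\binom dk^{-1/2})$. The tilt therefore changes its mean by $\sum_{k\ge1}\hat\psi_ke_k(b)=O(1/d)$. Applying this to $\mathbf 1\{S\ge0\}$ and $S\mathbf 1\{S\ge0\}$, we get
$$\Lambda(0,t)=\tfrac12t^2(1-\delta_v^2)+O(1/d),\qquad \nabla\Lambda(0,c)=m+O(d^{-1/2}+|\delta_v-\delta|).$$
The relative entropy of $f_v$ from the uniform law on $\{S\ge0\}$ is $\max_\lambda(\lambda\cdot m-\Lambda(\lambda))$. By strong concavity near $(0,c)$, it equals $\frac12c^2(1-\delta_v^2)+O(d^{-1}+(\delta_v-\delta)^2)$. Finally, $\{S\ge0\}$ has $2^{d-1}(1+\tau_d)$ points. ∎

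We now define a law $P_U$ for the strategies and guesses in each unit $U$. A single node takes a fair strategy and, independently, guesses with law $f_v$.

In a larger unit, fix a profile by the outward rule and multiply it by a fair sign. Then choose one leaf of each type, if there is one, and give it an independent fair strategy instead. Call these leaves *loose*. Every bad node keeps a margin of at least $d-8$.

Each leaf $v$ draws its $d-1$ guesses independently of everything else, with means $\theta_a$ and full support on $\{\varepsilon_v\sum y_h\ge j\}$. Here $j\in\{1,2\}$ has the parity of $d-1$. Such a law exists because the mean vector is interior to the polytope $\{y\in[-1,1]^{d-1}:\varepsilon_v\sum y_h\ge j\}$, whose vertices are sign vectors. We choose the law to depend only on the classes of the half-edges. If its guesses are correct, the leaf is satisfied whatever its bad neighbor does.

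Let $P$ be the product of the laws $P_U$. The *state* of a free half-edge $h$ at $v$ is $s_h=(x_v,y_h)$. In class $a$ it has law exactly
$$g_a(x,y)=(1+\theta_ay)/4.$$
The guesses on a matched pair of half-edges are correct precisely when their states are related by the *reversal* $J:(a,x,y)\mapsto(\bar a,xy,y)$, which preserves $g$.

Let $D_a$ be the number of free half-edges of class $a$, and let $N$ count them by class and state. Fix an integer vector $N^0=(D_ag_a)_a+O(1)$ that has class totals $D_a$, is invariant under $J$, and is even at the fixed points of $J$. Given the matching, a profile $x$ determines a configuration with correct guesses. Define
$$W(x)=P(\text{this configuration})\prod_{h\text{ free}}g(s_h)^{-1/2},\qquad Z=\sum_{x:\,N(x)=N^0}W(x).$$
Every profile of positive weight is a PNE.

From now on, expectations are conditional on the revealed data. It suffices to treat an arbitrary sequence of data with the high-probability properties stated in this section. We pass to a subsequence along which all normalized counts converge. In particular,
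$$\frac1n\Big[\sum_UH(P_U)-\frac12\sum_aD_aH(g_a)\Big]\to\gamma_*.$$
We have $H(g_a)=2\log2-\ell(\theta_a)$. Moreover, $\Theta_a^2$ has average $c^2(2-\delta^2)$, and $\delta_v$ has limiting mean $\delta$ and variance $(1-\delta^2)/d$. Lemmas 1 and 2 therefore give
$$\gamma_*=\log(1+\tau_d)+\frac{\delta^2}{2\pi}+O(1/d). \tag{3}$$

For counts $N$, let $M(N)$ be the probability that the matching respects $J$, multiplied by $\prod_h g(s_h)^{-1/2}$. When this is nonzero, Stirling's formula gives
$$M(N)=n^{O(1)}\exp\Big(\frac12\sum_aD_a\,D(N_a/D_a\,\|\,g_a)\Big). \tag{4}$$
We use the same notation for two independent configurations, with states $(s_h,s_h')$ and laws $g_a\otimes g_a$. Then
$$\mathbb EZ=P(N^0)M(N^0),\qquad \mathbb EZ^2=\sum_NP(N)M(N). \tag{5}$$
The sum runs over the *admissible* pair counts. These have both marginals equal to $N^0$, are invariant under reversal, and are even at its fixed points.

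Under $P$, the counts are sums of independent lattice vectors of size $O(\log n)$, whose squared sizes total $O(n)$. They are also aperiodic, because by Lemma 1 each of the following moves is available in linearly many units with probability bounded away from zero.

- Changing one guess moves one half-edge between two states with the same strategy.
- Changing the strategy of a single node moves $(k,d-k)$ half-edges of its two classes, and consecutive values of $k$ occur.
- Changing the strategy of a loose leaf moves $(k',d-1-k')$ half-edges, for some $k'$.

These moves generate all integer vectors with zero class totals. Exponential tilting and Fourier inversion then give the usual local limit theorem, for one or two configurations, uniformly for deviations $O(\sqrt n\log n)$. In particular, $P(N^0)$ and $\mathbb EZ$ are at least $n^{-O(1)}$.

### 4.3 Pairs of equilibria

Label each node by $(\varepsilon,x)$, or by $\sigma=(\varepsilon,x,x')$ for a pair of profiles. The *star law* $Q$ is the law of the labels of a random node and of its $d$ neighbors in random order. Write $p$ and $\mu$ for its node and edge marginals, and put
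$$F(Q)=H(Q)-\tfrac d2H(\mu)-H(\pi_C,\pi_R).$$
At most $e^{nH(Q)}$ labelings of nodes and half-edges have star law $Q$. Each is consistent with the full random matching with probability at most $n^{O(1)}e^{-dnH(\mu)/2}$. So, for type shares $\pi_\varepsilon+o(1)$, the unconditional expected number of pairs with star law $Q$ is at most
$$e^{nF(Q)+o(n)}. \tag{6}$$
There are polynomially many star laws. By Markov's inequality, whp the revealed data are such that (6) also bounds all the conditional expectations.

A configuration determines a star law through its guesses. Let $Q_1$ be the limit of its mean under $P$. Under $Q_1$, strategies are fair given types and the center has nonnegative margin. Up to negligible total variation, $Q_1$ is obtained by drawing $d+1$ independent types, a fair central strategy, and guesses with law $f_v$. Hence $F(Q_1)-\gamma_*$ is negligible.

Call a profile counted by $Z$ *standard* if $n^{-1}\log W$ and its star law are within $n^{-1/3}$ of their means under $P$. A standard profile has weight $e^{-n\gamma_*+o(n)}$. Let $Z'$ be the total weight of the standard profiles. Hoeffding's inequality and $P(N^0)\ge n^{-O(1)}$ give $\mathbb EZ'\sim\mathbb EZ$.

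The following inequality controls pairs of standard profiles. It is proved in Appendix A.

**Lemma 3.** *Let $0<\rho\le1/2$ and $|\delta|<1$. Let $\nu_0$ be the law of $(\varepsilon,V)$, where $\varepsilon$ is a sign with mean $\delta$ and $V$ is an independent standard normal vector in $\mathbb R^2$. Put $\mathcal D=\{\sqrt\rho\,|V_2|>\sqrt{1-\rho}\,|V_1|\}$. For a law $\nu$ with $\nu(\mathcal D)=\rho$, define*
$$m_1=\sqrt{1-\rho}\;\mathbb E_\nu\big[\varepsilon|V_1|\ \big|\ \mathcal D^c\big],\qquad m_2=\sqrt\rho\;\mathbb E_\nu\big[\varepsilon|V_2|\ \big|\ \mathcal D\big].$$
*If $(1-\rho)m_1+\rho m_2=c\delta$, then*
$$D(\nu\|\nu_0)\ge\tfrac14(m_1^2+m_2^2)-\tfrac12c^2\delta^2,$$
*with equality only if $\rho=1/2$ and $\nu=\nu_0$.*

Put $\xi=xx'$. Call a star law of pairs *$r$-close* if $|\mathbb E_p[\xi\mid\varepsilon]|<r$ for both types and, for all labels $\sigma,\tilde\sigma$,
$$\big|\mu(\sigma,\tilde\sigma)-p(\sigma)p(\tilde\sigma)\big(1+\theta_{(\varepsilon,\tilde\varepsilon)}(x\tilde x+x'\tilde x')\big)\big|<r/\sqrt d.$$

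**Lemma 4.** *Fix $r>0$, let $d$ be large in terms of $\eta$ and $r$, and suppose $\gamma_*\ge1/d$. Let $Q$ be a star law of pairs with symmetric $\mu$ and both marginals $Q_1$. If $F(Q)\ge2\gamma_*$, then $Q$ is $r$-close.*

*Proof.* Let $\rho=p(\xi=-1)$. Replacing $x'$ by $-x'$ if necessary, we may assume $\rho\le1/2$.

*Step 1: $\rho\ge\rho_0$ for a constant $\rho_0(\eta)>0$.* Suppose that $\rho$ is small. Number the star $0,\dots,d$ with center $0$, and write $B_i=(\varepsilon_i,x_i)$ and $B=(B_0,\dots,B_d)$. Both strategies are fair given the type. So $\rho_\varepsilon=p(\xi=-1\mid\varepsilon,x)$ does not depend on $x$, and $\rho_\varepsilon\le\rho/\eta$. Put
$$\bar H=H(\xi_0\mid B_0),\qquad I=\bar H-H(\xi_0\mid B_0,B_1),\qquad K=d\bar H-H(\xi_1,\dots,\xi_d\mid\xi_0,B).$$
Here $K$ is the conditional relative entropy of $(\xi_1,\dots,\xi_d)$ from independent flips with probabilities $\rho_{\varepsilon_i}$. Subadditivity gives $H(\xi_1\mid\xi_0,B_0,B_1)\ge\bar H-K/d$. By the chain rule,
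$$F(Q)-F(Q_1)\le\bar H+\tfrac12dI-\tfrac12K. \tag{7}$$

Given $B_0$, the fraction of neighbors with any given label has mean $\Omega(1)$. By the form of $f_v$, its fluctuations have $L^{10}$ norm $O(d^{-1/2})$. By Hölder's inequality, its covariance with $\mathbf 1\{\xi_0=-1\}$ is $O(\rho_{\varepsilon_0}^{0.9}d^{-1/2})$. Bounding mutual information by the $\chi^2$ divergence gives $dI=O(\rho^{0.8})$. Also $\bar H=O(\rho^{0.8})$.

Next let $j=\max\{1,\sqrt{\rho d}\}$. Consider stars in which the center has margin at most $j$ under $x$, and each of the four label counts is within $O(\sqrt d)$ of $d\pi_\varepsilon/2$. On such stars $f_v$ has density $\Omega(1)$ with respect to fair signs, so they have probability $\Omega(j/\sqrt d)$. This remains true after we require $\xi_0=1$, since $j/\sqrt d\ge\sqrt\rho$ and $\rho$ is small.

In such a star, flip the neighbors independently with probabilities $\rho_{\varepsilon_i}$. Let $L_+$ and $L_-$ count the flips among neighbors that support and oppose the center. The center becomes dissatisfied if $L_+-L_->j/2$. This difference has mean $O(\rho\sqrt d)$ and variance of order $\rho d$. The event has probability $\Omega(\min\{1,\rho d\})$: use the Berry–Esseen theorem if $\rho d$ exceeds a large constant, and the event $\{L_-=0,\ L_+>j/2\}$ otherwise. Under $Q$ the center is never dissatisfied, so $K=\Omega(\min\{\rho\sqrt d,\sqrt\rho\})$.

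Thus the right side of (7) is negative for $d^{-2}\le\rho\le\rho_0$, if $\rho_0$ is small and $d$ is large. For $\rho\le d^{-2}$ it is at most $O(d^{-1.6})$. In both cases $F(Q)<2\gamma_*$.

*Step 2: $\rho\in[\rho_0,1/2]$.* Suppose that there are counterexamples with $d\to\infty$. We pass to convergent subsequences as needed. Let $Q_\sigma$ and $\mu_\sigma$ be the laws of all neighbors and of one neighbor, given the central label $\sigma$. Then
$$F(Q)=H(p)-H(\pi_C,\pi_R)-\frac d2D(\mu\|p\otimes p)-\sum_\sigma p(\sigma)D(Q_\sigma\|\mu_\sigma^{\otimes d}). \tag{8}$$
Since $F(Q)\ge0$, each of the last two terms has size at most $\log4$. Relative entropy dominates squared Hellinger distance. Hence $\sqrt d(\mu-p\otimes p)$ is bounded, and it tends to zero at labels whose probability tends to zero. Write its limit as $R\cdot(p\otimes p)$, where $R$ is symmetric. Then $\liminf\frac d2D(\mu\|p\otimes p)\ge\frac14\mathbb ER^2$, with the expectation under $p\otimes p$.

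Define
$$\chi(\sigma)=\Big(\frac{x+x'}{2\sqrt{1-\rho}},\ \frac{x-x'}{2\sqrt\rho}\Big),\qquad V=\frac1{\sqrt d}\sum_{i=1}^d\chi(\sigma_i).$$
Under $p$, the vector $\chi$ is centered and has identity covariance. Fix $\sigma$ with positive limiting probability. Under $\mu_\sigma^{\otimes d}$, the vector $V$ tends to $\mathcal N(m_\sigma,I)$, where $m_\sigma=\sum_{\tilde\sigma}p(\tilde\sigma)R(\sigma,\tilde\sigma)\chi(\tilde\sigma)$.

Under $Q_\sigma$, the vector $V$ has the same mean. It also has bounded second moments, because the relative entropy is bounded and the product law has uniform sub-Gaussian tails. Its limit law $\nu_\sigma$ therefore has mean $m_\sigma$. By data processing and lower semicontinuity,
$$\liminf D(Q_\sigma\|\mu_\sigma^{\otimes d})\ge D(\nu_\sigma\|\mathcal N(0,I))-\tfrac12|m_\sigma|^2.$$

Let $\nu$ be the limiting law of $(\varepsilon,V)$. The equilibrium conditions say that $x$ and $x'$ equal $\varepsilon\operatorname{sign}(\sqrt{1-\rho}\,V_1\pm\sqrt\rho\,V_2)$. So $(\varepsilon,V)$ determines $\sigma$, and $\{x\ne x'\}=\mathcal D$ almost surely. Now (3) and (8) give
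$$\tfrac12c^2\delta^2\le-D(\nu\|\nu_0)+\tfrac12\mathbb E|m_\sigma|^2-\tfrac14\mathbb ER^2.$$

Write $\tilde\chi=\chi(\tilde\sigma)$ and $\mathsf M=\mathbb E[R\chi\tilde\chi^{\mathsf T}]$. Orthogonal projection in each variable gives
$$R=m_\sigma\cdot\tilde\chi+\chi\cdot m_{\tilde\sigma}-\chi^{\mathsf T}\mathsf M\tilde\chi+R^\perp,\qquad \mathbb ER^2=2\mathbb E|m_\sigma|^2-\operatorname{tr}\mathsf M^2+\mathbb E(R^\perp)^2.$$
Since both marginals are $Q_1$, we have $\mathbb E[Rx\tilde x]=\mathbb E[Rx'\tilde x']=c\delta$. Therefore $\mathsf M=\operatorname{diag}(m_1,m_2)$ in the notation of Lemma 3, and $(1-\rho)m_1+\rho m_2=c\delta$. We arrive at
$$D(\nu\|\nu_0)+\tfrac14\mathbb E(R^\perp)^2\le\tfrac14(m_1^2+m_2^2)-\tfrac12c^2\delta^2.$$
Lemma 3 forces $\rho=1/2$, $\nu=\nu_0$ and $R^\perp=0$. Then $\xi$ is fair given $\varepsilon$, $m_\sigma=c\varepsilon\chi(\sigma)$, and $R=\Theta_{(\varepsilon,\tilde\varepsilon)}(x\tilde x+x'\tilde x')$. So $Q$ is eventually $r$-close, a contradiction. ∎

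It remains to treat $r$-close pairs. For a state $s$ of class $a$, let $\mathbf e(s)$ be the vector with coordinates $(\mathbf 1\{s=t\}-g_a(t))/\sqrt{g_a(t)}$. It lies in the space $\mathcal V_a$ orthogonal to $\sqrt{g_a}$, where it is centered and has identity covariance. For a pair of configurations, put
$$w=\Big(D_a^{-1/2}\sum_{h\text{ of class }a}\mathbf e(s_h)\otimes\mathbf e(s_h')\Big)_a\in\mathcal W:=\bigoplus_a\mathcal V_a\otimes\mathcal V_a.$$
An admissible $N$ is determined by $w$. The next lemma is proved in Appendix B.

**Lemma 5.** *There is $r=r(\eta)>0$ such that, for each large $d$ and some $b_d>0$,*
$$P(N)M(N)\le n^{O(1)}e^{-b_d|w|^2}$$
*for every admissible $N$ that comes from an $r$-close pair of standard profiles or has $|w|\le\log n$.*

### 4.4 The existence theorem

**Theorem 2.** *For every $\eta\in(0,1/2]$ there are $d_0$ and $K$ with the following property. Suppose that $d\ge d_0$, $\min\{\pi_C,\pi_R\}\ge\eta$, and*
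$$\gamma:=\log(1+\tau_d)+\frac{(\pi_C-\pi_R)^2}{2\pi}-\frac Kd>0.$$
*Then whp the random CR game has at least $e^{\gamma n}$ PNE.*

*Proof.* By (3), we can choose $K$ so that $\gamma_*\ge\gamma+1/d$. We apply Result 2 to $Z'$.

*The second moment.* Take $r$ from Lemma 5. By Lemma 4, compactness and (6), pairs that are not $r$-close contribute an exponentially small amount to $\mathbb EZ'^2$. By Lemma 5, the remaining pairs with $|w|>\log n$ contribute $o((\mathbb EZ)^2)$.

A *passage* is an ordered pair of distinct free half-edges in one unit. Its *kind* $\kappa$ consists of their classes $a,a'$ and the joint law $P_\kappa$ of their states. There are finitely many kinds, because two strategies in a unit are equal, opposite or independent. Let $n_\kappa$ count the passages of kind $\kappa$, and define
$$T_\kappa(s,t)=\frac{P_\kappa(s,t)-g_a(s)g_{a'}(t)}{\sqrt{g_a(s)g_{a'}(t)}},\qquad\Gamma=\lim_n\sum_\kappa\frac{n_\kappa}{\sqrt{D_aD_{a'}}}\,T_\kappa\otimes T_\kappa.$$
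For two independent configurations, $w$ has limiting covariance $I+\Gamma$ and is uncorrelated with both marginal count vectors. Reversal induces an involution $\mathcal J$ on $\mathcal W$. The admissible $w$ with $|w|\le\log n$ are the points of a lattice coset, of mesh $O(n^{-1/2})$, in its fixed space $\mathcal W_+$. On this range, the local limit theorem and Stirling's formula give
$$\frac{P(N)M(N)}{(\mathbb EZ)^2}\sim k_n\det(I+\Gamma)^{-1/2}\exp\Big(-\tfrac14w^{\mathsf T}\big(2(I+\Gamma)^{-1}-I\big)w\Big). \tag{9}$$
The factor $k_n$ is of polynomial order and depends only on the $D_a$ and $g_a$. Lemma 5, applied at $|w|$ of order $\log n$, shows that the quadratic form in (9) is positive definite on $\mathcal W_+$.

To identify $k_n$, let every free half-edge draw its state independently from $g_a$. Then $\Gamma=0$. Also the analogue of $Z$ does not depend on the matching, so its second moment ratio is $1$. Formula (9) holds with the same $k_n$, and the terms with $|w|>\log n$ vanish in the limit by (4). Comparing the two Riemann sums gives
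$$\limsup\frac{\mathbb EZ'^2}{(\mathbb EZ')^2}\le\Big[\det(I+\Gamma)\,{\det}_{\mathcal W_+}\big(2(I+\Gamma)^{-1}-I\big)\Big]^{-1/2}=\det(I-\Gamma\mathcal J)^{-1/2}. \tag{10}$$
For the equality, note that the restricted determinant is $\det(I-2(I+\Gamma)^{-1}\Gamma\Pi)$, where $\Pi=(I+\mathcal J)/2$. Watanabe and Fukumizu (2009) give a related identity for the Bethe free energy.

*Short cycles.* Contract the units. Classify the cycles formed by free edges according to their sequence of passage kinds $\kappa_1,\dots,\kappa_k$, up to rotation and reflection. The contracted degrees are $O(\log n)$ and their squares total $O(n)$. The usual factorial moment calculation shows that the cycle counts have independent Poisson limits. Each compatible ordered sequence contributes
$$\frac1{2k}\lim_n\prod_{i=1}^k\frac{n_{\kappa_i}}{D_{a_i'}}$$
to the mean $\lambda_j$ of its cycle type, where $a_i'$ is the outgoing class of $\kappa_i$.

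Under the law biased by $Z$, we draw a configuration from $P(\,\cdot\mid N=N^0)$ and then a uniform matching that respects $J$. The law biased by $Z'$ differs from this by $o(1)$ in total variation. By Hoeffding's inequality, whp there are $n_\kappa P_\kappa(s,t)+o(n)$ passages of kind $\kappa$ with states $(s,t)$. The same calculation therefore gives independent Poisson limits with means $\lambda_j(1+\Delta_j)$, where
$$1+\Delta_j=\sum_{s_{i+1}=Jt_i}\ \prod_{i=1}^k\frac{P_{\kappa_i}(s_i,t_i)}{g(t_i)}=1+\operatorname{tr}(T_{\kappa_1}J\cdots T_{\kappa_k}J),$$
with indices taken modulo $k$. This sum is positive. Indeed, we may choose any possible strategies in each passage and then the correct guesses, since every pair of guesses has full support.

Expanding the trace of a power of $\Gamma\mathcal J$ gives
$$\sum_j\lambda_j\Delta_j^2=\sum_{k\ge1}\frac{\operatorname{tr}\big((\Gamma\mathcal J)^k\big)}{2k},$$
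a series with nonnegative terms. Conditioning on finitely many cycle counts and using Jensen's inequality shows that the exponential of each partial sum is at most the right side of (10). So the series converges. With a factor $t^k$ inserted, it equals $-\frac12\log\det(I-t\Gamma\mathcal J)$ for small $t$. By analytic continuation and Abel's theorem, this also holds at $t=1$.

All hypotheses of Result 2 now hold, so whp $Z'\ge\mathbb EZ'/\log n\ge n^{-O(1)}$. Each standard profile is a PNE of weight $e^{-n\gamma_*+o(n)}$. Hence there are at least $e^{n\gamma_*-o(n)}\ge e^{\gamma n}$ PNE. ∎

For even $d$, the term $\log(1+\tau_d)$ has order $d^{-1/2}$ and so exceeds $K/d$ when $d$ is large. Theorems 1 and 2 thus give the following.

**Corollary 1.** *For every $\eta\in(0,1/2]$ there are $d_0$ and $K'$ such that the following hold whp when $d\ge d_0$ and $\min\{\pi_C,\pi_R\}\ge\eta$.*

*(i) If $d$ is even, the random CR game has exponentially many PNE.*

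*(ii) If $d$ is odd, it has exponentially many PNE when $|\delta|\ge K'/\sqrt d$, and none when $|\delta|\le b/\sqrt d$.*

*In particular, for equal shares and large fixed $d$, the probability that a PNE exists tends to $1$ if $d$ is even and to $0$ if $d$ is odd.*

## 5. Discussion

### 5.1 Concluding remarks

Formula (3) separates three effects. Ties contribute $\log(1+\tau_d)$. An imbalance between the types contributes $\delta^2/(2\pi)$, whichever type is the majority. The random placement of the types has a cost of order $1/d$, and Theorem 1 shows that this cost decides the outcome when there are no ties and the imbalance is small.

The equilibria of Theorem 2 differ from those built by having all conformists agree. In a standard profile, each type splits almost evenly between the strategies. Both hypotheses behind the known obstruction also matter here. Stubborn agents are essential to it: for odd $d$, any fixed positive shares of stubborn agents of both strategies remove all equilibria whp (Pei et al., 2026), even where Corollary 1 finds exponentially many without them. The congruence condition on the degrees, on the other hand, still governs balanced populations after the stubborn agents are gone.

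### 5.2 Future studies

Our proof gives no explicit $d_0$, and it leaves existence open for small degrees such as $d=4$. For odd $d$ it determines the order of the window of non-existence, but not its endpoints. It also does not show how to find an equilibrium efficiently. Extensions to three or more strategies, and to even degrees with stubborn agents, remain to be studied.

## Appendix A. Proof of Lemma 3

### A.1 Gaussian vectors in a cone

Replacing $\varepsilon$ by $-\varepsilon$, we may assume $\delta\ge0$. In this appendix we write $m=c\delta$, and $\varphi,\Phi$ denote the standard normal density and distribution function.

For $\alpha\in(0,\pi/2)$, put $\rho=\sin^2\alpha$, $\vartheta=2\alpha/\pi$ and $\beta=\sin(2\alpha)/(2\alpha)$. Let $X$ be the axial coordinate of a standard normal vector in the plane, conditioned to lie in a cone of half-angle $\alpha$. With $\varepsilon$ independent of $X$, define $\psi(s)=\rho\log\mathbb E\exp(s\varepsilon X/\sqrt\rho)$. We claim that
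$$\psi(s)-\frac{m\rho}\vartheta s\le\frac{s^2}2\cdot\begin{cases}1+\max\{\beta,2\rho/3\}&\text{for all }s,\\ 1+(\beta-m^2\rho/\vartheta^2)_+&\text{for }s\ge0.\end{cases} \tag{11}$$

Let $G(s)$ be the probability of the cone when the normal vector is shifted by $s/\sqrt\rho$ along the axis. Then $G(0)=\vartheta/2$ and $G'(s)=2\varphi(s)\Phi(s\cot\alpha)$. With $j=s^{-1}\int_0^se^{-u^2/2}du$, it follows that
$$G(s)-G(-s)=csj,\qquad G(s)+G(-s)\le\vartheta+c^2\cot\alpha\,(1-e^{-s^2/2}).$$
Consequently
$$\psi(s)\le\frac{s^2}2+\rho\log Y,\qquad Y=1+\frac\beta\rho(1-e^{-s^2/2})+\frac{msj}\vartheta.$$
The second bound in (11) follows from $\log(1+u+v)\le u+(v-u^2/2)_+$ for $u,v\ge0$.

For the first bound, use $\log Y\le Y/j-1+\log j$. It then suffices to prove, for $s>0$, that
$$\tfrac32(1-j+j\log j)\le R:=\tfrac12s^2j-1+e^{-s^2/2}.$$
The measure $(s-u)e^{-u^2/2}du$ on $[0,s]$ has first moment $s(1-j)$ and second moment $2R$. Its mass is at most $s^2\min\{1/2,j\}\le s^2(1+j)/3$. By the Cauchy–Schwarz inequality, $R\ge\frac32(1-j)^2/(1+j)$. Since $\log j\le-2(1-j)/(1+j)$, the claim follows.

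### A.2 The inequality

Now let $\alpha\le\pi/4$, so that $\nu_0(\mathcal D)=\vartheta$. Put
$$p=1-2\vartheta,\qquad\omega=\frac1{1-p^2},\qquad k=\vartheta-\rho=\frac{\sin(\pi p/2)-p}2,\qquad L=\frac{\omega p}2\cos^2\frac{\pi p}2.$$
The power series of $2k/(p(1-p^2))$ in $p^2$ alternates with decreasing terms, so this function is at least $0.5707-0.0752p^2$. The product formula for the cosine gives $\cos(\pi p/2)\le(1-p^2)(1-p^2/9)$. Together these give
$$k\ge0.57L\ge0. \tag{12}$$
Also $\rho/\vartheta^2\ge2$. The bound $\sin t/t\le1-t^2/6+t^4/120$ gives $\beta\le1-\sigma$, where $\sigma=0.36(1-p)^2$.

By the constraint, we can write $m_1=m-\rho\zeta$ and $m_2=m+(1-\rho)\zeta$. Define
$$u=m_2-\frac{m\rho}\vartheta=(1-\rho)\zeta+\frac{mk}\vartheta,\qquad u'=\frac{m(1-\rho)}{1-\vartheta}-m_1=\rho\zeta+\frac{mk}{1-\vartheta}.$$
Split $D(\nu\|\nu_0)$ according to the event $\mathcal D$. The binary relative entropy is at least $2\omega k^2$, because $\rho\le\vartheta\le1/2$. For the two conditional terms, use the variational formula for relative entropy together with (11), for half-angles $\alpha$ and $\pi/2-\alpha$. This gives
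$$D(\nu\|\nu_0)\ge2\omega k^2+(\tfrac14+\kappa)u^2+\tfrac3{10}u'^2.$$
Here $\kappa=0$ is always allowed. For $u\ge0$ we may take
$$\kappa=\frac1{2\max\{1,\,2-\sigma-2m^2\}}-\frac14.$$
Let $E$ be the left side minus the right side of the inequality in Lemma 3. Expanding $(u^2+u'^2)/4$, we obtain
$$E\ge2\omega k^2(1+m^2)+\kappa u^2+\tfrac1{20}u'^2-mL\zeta. \tag{13}$$

If $\zeta\le0$, then $E\ge0$. Equality requires $k=u'=0$, hence $\rho=1/2$ and $m_1=m_2=m$, and then $\nu=\nu_0$.

Suppose $\zeta>0$. Put $t=u+u'=\zeta+4\omega mk>0$, and note that $u\ge(1-\vartheta)t=(1+p)t/2$. If $\kappa u^2+u'^2/20\ge At^2$, then (12) and (13) give
$$E\ge\omega(0.64+2.92m^2)L^2-mLt+At^2.$$
So $E>0$ provided that
$$4A\omega(0.64+2.92m^2)>m^2. \tag{14}$$

If $\kappa=1/4$, we can take $A=3/40$, and (14) holds because $m^2<1$. Otherwise convexity gives $\kappa\ge\frac\sigma{4(2-\sigma)}+\frac{m^2}{(2-\sigma)^2}$. By the Cauchy–Schwarz inequality we can then take $A=A_0+A_1m^2$, where
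$$A_0=\frac\sigma{8(1+2\sigma)},\qquad A_1=\frac{(1+p)^2}{4(2-\sigma)^2}.$$
Since $(1+2\sigma)(2-\sigma)^2\le(5/3)^3$, we have $\omega^2A_0A_1\ge0.00243$. The left side of (14) is positive, and by the inequality of arithmetic and geometric means it is at least
$$16m^2\sqrt{0.00243\cdot0.64\cdot2.92}\ge1.07m^2.$$
This proves (14). ∎

## Appendix B. Proof of Lemma 5

### B.1 Coordinates

The rounding in $N^0$ changes the empirical laws by $O(1/n)$ and the exponents below by $O(1)$, so we ignore it. Put $X=(x,x')$ and $\hat y=(y-\theta_a)/\sqrt{1-\theta_a^2}$. Since $x$ and $x'$ are fair in each class, we can write
$$\frac{N_a}{D_a}=(g_a\otimes g_a)(1+q_a\xi)\,t^0,\qquad t^0=1+\frac{A\hat y+A'\hat y'}{\sqrt d}+\xi\Big(G_a+\frac B{\sqrt d}\Big)\hat y\hat y'.$$
Here $A,A',B$ are functions of $(a,X)$, and $B$ has mean zero in each class. The symbol $\mathsf E$ averages over $a$ with weights $\pi_\varepsilon\pi_{\tilde\varepsilon}$ and over $X$ with law $(1+q_a\xi)/4$. A bar over a function averages over $\tilde\varepsilon$ only. Write
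$$q_a=q_\varepsilon+\frac{\omega_a}{\sqrt d}\ \text{ with }\bar\omega=0,\qquad q=\mathsf Eq_\varepsilon,\qquad s_a=\tfrac12\mathsf E[\xi(A+A')\mid a].$$

Let $z$ list all values of $q_\varepsilon,\omega_a,A,A',B$. For an $r$-close pair, direct substitution gives $|z|=O(r+d^{-1/2})$. If $|w|\le\log n$, then $z\to0$. We write $\simeq$ and $\lesssim$ for relations that hold up to $(O(|z|)+o_d(1))|z|^2$.

Reversal has two consequences. The mean of $\xi yy'$ in class $a$ is $q_{\bar a}$, which gives
$$G_a=q_{\bar a}-\frac{\Theta_a^2(q_a-q_{\bar a})+2\Theta_as_a}d+O(|z|/d^2). \tag{15}$$
Also, the mean of $\xi(y+y')$ is the same in classes $a$ and $\bar a$. So $Y_a:=s_a-\Theta_aq_{\tilde\varepsilon}$ is symmetric in the two types, up to $O(|z|/\sqrt d)$.

By (15), $|w|^2=O(n|z|^2)$ for fixed $d$. It therefore suffices to prove $P(N)M(N)\le n^{O(1)}e^{-\Omega(n|z|^2)}$.

### B.2 An exponential bound

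Let $K$ be the expectation of $t^0\log t^0$ over independent $y,y'$ with means $\theta_a$. Then
$$dK=d\,\ell(G_a+B/\sqrt d)+\tfrac12(A^2+A'^2)+O(|z|^3).$$
To see this, expand the remainder in $\theta_a$ and the three coefficients of $t^0$. Every monomial has degree at least three in those coefficients. It also has positive even degree in $(A/\sqrt d,A'/\sqrt d,\theta_a)$, by the symmetry $(y,y')\mapsto(-y,-y')$. Using (15) and $\mathsf E\ell(q_a)=\mathsf E\ell(q_{\bar a})$, we get
$$\frac d2\mathsf E[\ell(q_a)-K]\simeq\mathsf E\Big[\tfrac12\Theta_a^2q_{\tilde\varepsilon}(q_\varepsilon-q_{\tilde\varepsilon})+\Theta_aq_{\tilde\varepsilon}s_a-\tfrac14(A^2+A'^2+B^2)\Big]. \tag{16}$$

Put $\lambda=c^2/(1-c^2)$. Obtain $t$ from $t^0$ by replacing $A,A'$ with $A+\lambda\bar A,A'+\lambda\bar A'$. We apply the exponential Markov inequality to the sum over free half-edges of
$$\phi=\log t+\xi\big(q_\varepsilon/d+\omega_a/\sqrt d\big).$$
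At the counts $N$,
$$\frac1n\sum_h\phi_h\simeq d\,\mathsf EK-\frac{\lambda^2}2\mathsf E(\bar A^2+\bar A'^2)+\mathsf Eq_\varepsilon^2+\mathsf E\omega_a^2. \tag{17}$$
Here and in (4) we may replace $D_a/(dn)$ by $\pi_\varepsilon\pi_{\tilde\varepsilon}$, because the difference is negligible and each class contributes $O(d|z|^2)$.

We next bound the moment generating function under $P$. Each $\phi_h$ is $O(|z|)$ and has nonpositive mean. By Hoeffding's lemma and Lemma 1(ii), the units with more than one node contribute a negligible multiple of $n|z|^2$ to its logarithm.

For a single node and fixed $X$, define
$$\Psi(\zeta)=\mathbb E_{f_v\otimes f_v}\prod_h\big(1+\zeta(t_h-1)\big).$$
Let $f^0$ be the product law with the same means as $f_v$. By Lemma 2, the density $f_v/f^0$ has bounded norm in $L^2(f^0)$. The value $\Psi(\zeta)$ is the quadratic form, at this density, of a tensor product of $d$ matrices. In the basis $(1,\hat y)$, each has diagonal entries $1$ and $O(|\zeta||z|)$, and off-diagonal entries $O(|\zeta||z|/\sqrt d)$. Its norm is $1+O(1/d)$ when $|\zeta||z|$ is below a small constant.

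So $\Psi$ is bounded on that disc. By Cauchy's estimates, $\Psi(1)$ equals its second-order Taylor polynomial up to $O(|z|^3)$. The linear term vanishes, and the covariances in Lemma 2 give
$$\Psi(1)-1\simeq\tfrac12c^4q^2-\tfrac12c^2(1+\lambda)^2(\bar A^2+\bar A'^2).$$
The remaining factor at this node is $e^{\xi u_v}$, where $u_v=q_\varepsilon+d^{-1/2}\sum_h\omega_{a(h)}$. The average of $u_v^2$ over single nodes is $\simeq\mathsf Eq_\varepsilon^2+\mathsf E\omega_a^2$. For uniform $X$,
$$\log\mathbb E\big[e^{\xi u_v}\Psi(1)\big]\le\tfrac12u_v^2+\mathbb E[\Psi(1)-1]+O(|u_v||z|^2).$$

Now combine these bounds with (4), (16) and (17). We use $\lambda^2-c^2(1+\lambda)^2=-\lambda$ and $2\mathsf E\bar s^2\lesssim\mathsf E(\bar A^2+\bar A'^2)$. Apart from the polynomial factor in (4), the result is
$$\frac1n\log\big(P(N)M(N)\big)\lesssim F_0-\tfrac12\mathsf E\omega_a^2-\tfrac14\mathsf E\big[B^2+(A-s_a\xi)^2+(A'-s_a\xi)^2\big], \tag{18}$$
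where
$$F_0=-\tfrac12\mathsf Eq_\varepsilon^2+\tfrac12\mathsf E[\Theta_a^2q_\varepsilon q_{\tilde\varepsilon}]+\tfrac12c^4q^2-\tfrac12\mathsf EY_a^2-\lambda\mathsf E\bar s^2.$$

### B.3 The quadratic form

Within the allowed error, we may take $Y$ exactly symmetric and write
$$Y_a=Y_0+Y_1(\varepsilon+\tilde\varepsilon-2\delta)+Y_2(\varepsilon-\delta)(\tilde\varepsilon-\delta).$$
Put $v=1-\delta^2$ and $k=\mathsf E[(\varepsilon-\delta)q_\varepsilon]$. Then
$$\mathsf Eq_\varepsilon^2=q^2+k^2/v,\qquad\mathsf E[\Theta_a^2q_\varepsilon q_{\tilde\varepsilon}]=c^2\big((2-\delta^2)q^2+2k^2\big),$$
$$\mathsf EY_a^2=Y_0^2+2vY_1^2+v^2Y_2^2,\qquad\mathsf E\bar s^2=\big(Y_0+c(\delta q+k)\big)^2+v(Y_1+cq)^2.$$
Thus $F_0$ is strictly concave in $Y$, and its maximum over $Y$ is
$$-\Big[\frac{(1-c^2)^2}2+\delta^2\Big(\frac{c^2}2-c^4\Big)\Big]q^2-\Big[\frac1{2v}-c^2\Big]k^2-\frac{c^4}{1+c^2}(\delta q+k)^2.$$
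Since $c^2=2/\pi$ and $1/v\ge1+\delta^2$, this is at most
$$-(0.066+0.16\delta^2)q^2-(0.11+0.5\delta^2)k^2+0.5|\delta qk|.$$
The product of the two bracketed coefficients is positive. It is also at least $\delta^2(\sqrt{0.033}+\sqrt{0.0176})^2\ge0.098\delta^2$, so it exceeds $\delta^2/16$. Hence $F_0$ is negative definite, uniformly for $|\delta|\le1-2\eta$.

The right side of (18) is therefore $-\Omega(|z|^2)$. It dominates the error terms when $r$ is small and $d$ is large. ∎
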